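# Explanation-Based Macro-operator Learning from an Imperfect Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Serial Parsing learns an efficient problem solver, provided that every training solution is composed from one macro table. This paper removes that proviso. Suppose that the teacher departs from some table, in any way at all, on a fraction $\eta$ of the examples. For every fixed $\gamma>0$, we learn in polynomial time a polynomial-time solver with error at most $(1+\gamma)\eta+\epsilon$. For a table with $N$ cells this takes $O((N+\log(1/\delta))/\epsilon)$ examples, the same order as the best bound known for a perfect teacher. Error $\eta+\epsilon$ is attained in quasi-polynomial time, even when almost all examples deviate. Both results are settings of one algorithm, called "Moment Parsing," which trades training examples for search. Lower bounds for statistical learners exhibit the same tradeoff. A published conjecture on planted constraints implies that, with black-box operators, error $\eta+\epsilon$ cannot be attained in fully polynomial time.

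## 1 Introduction

Explanation-Based Learning (EBL) turns solved problems into a faster problem solver. One of its first formal guarantees is Theorem 5 of [Tadepalli, 1991a]. It concerns a teacher who achieves the features of the goal in a known order, using a macro table [Korf, 1985]. The learner, Serial Parsing, cuts each solution into macros and stores them. If the table has $N$ cells, then $O((N/\epsilon)\log(N/\delta))$ examples give error $\epsilon$ with confidence $1-\delta$. The bound was later improved to $O((N+\log(1/\delta))/\epsilon)$ [Tadepalli and Natarajan, 1996].

Both results require the teacher to follow a single table without exception. A teacher who occasionally takes a shortcut violates this requirement, and the damage can be out of proportion to the number of shortcuts. One deviant solution supplies macros for many cells, and one unexpected macro can lead the solver into cells that it has never seen. Voting in each cell does not repair this (Section 5). Discarding pairs of conflicting examples can cost one good example for every bad one, and so promises nothing once half of the examples deviate.

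This paper introduces a learner that places no condition on the teacher's solutions. Let $\eta$ be the fraction of examples that deviate from any given table, which the learner does not know. Our main result, Theorem 5 below, gives the following guarantees. The confidence is held constant here.

| Setting | Error | Examples | Time to learn and solve |
|---|---|---|---|
| Earlier work, $\eta=0$ only | $\epsilon$ | $O(N/\epsilon)$ | polynomial |
| Any $\eta$, fixed $\gamma>0$ | $(1+\gamma)\eta+\epsilon$ | $O(N/\epsilon)$ | polynomial |
| Any $\eta$, fixed $t\ge1$ | $\eta+\epsilon$ | $O(N^t/\epsilon^2)$ | $(N/\epsilon)^{O(\epsilon^{-1/t})}$ |
| Any $\eta$ | $\eta+\epsilon$ | $(N/\epsilon)^{O(\log(1/\epsilon))}$ | $(N/\epsilon)^{O(\log(1/\epsilon))}$ |

The learner never decides which table is right. It learns a semidefinite relaxation of a distribution over tables, and the solver tries every sequence of macros that the relaxation finds plausible. The central fact is that few sequences are plausible on any problem, even though the relaxation need not describe a real distribution and each macro changes the cells that are visited next.

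Section 2 defines the learning problem. Section 3 describes the solver, and Section 4 describes the learner and proves the main theorem. Section 5 gives the lower bounds. Earlier work is discussed in Section 6, and Section 7 concludes.

## 2 Agnostic Problem Solving

We use the domains of [Tadepalli, 1991a]. A state is a vector of $n$ discrete features, listed in a given order. There is one goal state $g$, and the operators are procedures that map states to states. We write $w(x)$ for the result of applying the operator sequence $w$ to the state $x$.

A *cell* is a pair $(i,j)$, where $j$ is a value of feature $i$. Let $N$ be the number of cells, so that $n\le N\le nv$ when no feature has more than $v$ values. An *entry* $(i,j,w)$ assigns an operator sequence, or macro, $w$ to a cell. A *table* is a set of entries with at most one in each cell.

An *example* is a problem $x$ together with a solution. Examples are drawn independently from an arbitrary distribution. The teacher may thus be randomized, may solve optimally, or may change its method from problem to problem.

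To explain an example, we execute its solution. Let $\tau_i$ be the least number of steps after which features $1,\dots,i$ all have their goal values, with $\tau_0=0$. The *parse* of the example is the table whose $i$th entry is $(i,j,w)$, where $j$ is the value of feature $i$ after $\tau_{i-1}$ steps and $w$ consists of steps $\tau_{i-1}+1,\dots,\tau_i$. These are the macros that Serial Parsing extracts.

**Definition 1** *Given tables $M_1,\dots,M_k$, an example is* conforming *if its parse is contained in one of them, and* deviant *otherwise. The* deviation rate *$\eta$ of the tables is the probability of a deviant example.*

The analysis of Serial Parsing takes each of the teacher's macros to end as soon as its subgoal is reached. With this convention, the macro table bias of [Tadepalli, 1991a] gives $k=1$ and $\eta=0$. Serial decomposability, which says that an operator's effect on a feature depends only on that feature and earlier ones, explains why good tables exist. Our upper bounds do not otherwise use it.

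A solver *fails* on an example if it does not solve a problem that the teacher solved. Its *error* is the probability of failure. If the teacher does not solve a problem, we give the example the empty parse, so that it counts neither as a deviation nor as a failure.

Time bounds omit a fixed polynomial factor in the maximum length of a training solution and the cost of executing an operator. We write $\binom{a}{\le t}=\sum_{j\le t}\binom aj$ and $N_t=\binom{N}{\le t}\le(N+1)^t$.

## 3 Moment Search

This section describes the solver and bounds its search. Fix positive integers $t$ and $B$ and a finite *dictionary* $W$ of entries. The dictionary may offer many macros for one cell.

Let $\mathcal T$ be the set of tables contained in $W$. For $A\in\mathcal T$, let $z_A$ be the function on $\mathcal T$ that indicates whether a table contains $A$. We abbreviate $z_{\{e\}}$ to $z_e$. These functions are linearly independent, since their matrix of values is triangular with respect to inclusion. Let $V_d$ be the span of those with $|A|\le d$. The product $z_Az_{A'}$ is $z_{A\cup A'}$ if the union is a table, and is zero otherwise.

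A *pseudo-expectation* is a linear functional $y$ on $V_{2t}$ such that $y[1]=1$ and $y[p^2]\ge0$ for all $p\in V_t$. Let $\mathcal Y$ be the set of these functionals. Identifying $p$ with its vector of coefficients, we have
$$y[p^2]=p^{\mathsf T}X(y)\,p,\qquad X(y)_{A,A'}=y[z_Az_{A'}]\quad(|A|,|A'|\le t),$$
and $X(y)$ is positive semidefinite. For every table $M$, evaluation at $M\cap W$ is a pseudo-expectation, denoted by $y_M$.

If $p\in V_t$ takes only the values 0 and 1, then $p$ and $1-p$ are their own squares, so $0\le y[p]\le1$. For any set of at most $t$ cells, the sum of the $z_A$ over the tables $A$ occupying exactly those cells is such a function. Therefore
$$\sum_{e\text{ in a given cell}}y[z_e]\le1,\qquad \operatorname{tr}X(y)\le N_t. \tag{1}$$
Every coordinate $y[z_A]$ is an entry of $X(y)$, whose diagonal lies in $[0,1]$. Hence the coordinates lie in $[-1,1]$, and $\mathcal Y$ is compact and convex.

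We now define how $y$ judges a table $\pi\in\mathcal T$. Suppose that $\pi$ has the entry $e$ in some cell. The *signs* of $\pi$ at that cell are the function $2z_e-1$ and the functions $1-2z_{e'}$, for the other entries $e'\in W$ in the cell. A *probe* of $\pi$ is either some $z_e$ with $e\in\pi$, or a product of at most $t$ signs of $\pi$ at distinct cells. The empty product is allowed. Let $\mathcal P(\pi)$ be the convex hull of the probes.

Every probe $p$, and hence by convexity every $p\in\mathcal P(\pi)$, satisfies
$$p(M)=1\ \text{ if }\pi\subseteq M\in\mathcal T,\qquad y[p^2]\le1\ \text{ for }y\in\mathcal Y,\qquad p^{\mathsf T}p\le5^t. \tag{2}$$

**Definition 2** *The* score *of $\pi\in\mathcal T$ is*
$$\lambda_y(\pi)=\min_{p\in\mathcal P(\pi)}y[p^2].$$
*We say that $y$* accepts *a table $\pi$ if $\pi\subseteq W$ and $\lambda_y(\pi)\ge1/B$.*

The score lies in $[0,1]$ and is concave in $y$. It cannot increase when entries are added to $\pi$. The empty table has score 1, and $\lambda_{y_M}(\pi)=1$ whenever $\pi\subseteq M$.

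```
Search(state x, table π):
  i := |π| + 1
  If i > n
    Then If x = g, output the macros of π in order and halt
    Else For each entry e = (i, x_i, w) in W
           If y accepts π ∪ {e} Then Search(w(x), π ∪ {e})
```
Table 1: Moment Search. A problem $x$ is attempted by calling Search$(x,\emptyset)$.

If $y$ accepts the parse of a solution, then it accepts every prefix of that parse. Moment Search therefore solves the problem. The next result bounds the price of this guarantee.

**Theorem 3** *Let $s$ be the largest integer with $\binom{s}{\le t}\le B$. For every domain, problem and $y\in\mathcal Y$, the tree of Moment Search has at most $(nB)^s$ nodes at each depth.*

**Proof:** The children of a node add different entries $e$ in the same cell. Since $z_e$ is a probe of the child, $y[z_e]\ge1/B$. By (1), there are at most $B$ children.

Give each leaf rank 0. If the largest rank among a node's children is $\rho$, give the node rank $\rho+1$ when at least two children attain it, and rank $\rho$ otherwise. We first show that the rank of the root is at most $s$.

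A node of rank $j\ge1$ has a descendant, possibly itself, with two children of rank $j-1$. For each such node, fix this descendant and label the two children $+1$ and $-1$. Let the root have rank $\rho$. A vector $\sigma\in\{\pm1\}^{\rho}$ then directs a descent through $\rho$ of these forks, ending at an accepted table $\pi_\sigma$.

Let $e_i$ be the entry added by the child labeled $+1$ at the $i$th fork, and put $d_i=2z_{e_i}-1$. The function $d_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Whichever child is taken, $\sigma_id_i$ is a sign of $\pi_\sigma$. These signs belong to distinct cells. Thus, with $b=\binom{\rho}{\le t}$,
$$p_\sigma=\frac1b\sum_{\substack{I\subseteq\{1,\dots,\rho\}\\|I|\le t}}\ \prod_{i\in I}\sigma_id_i$$
belongs to $\mathcal P(\pi_\sigma)$, and so $y[p_\sigma^2]\ge1/B$.

Now choose $\sigma$ uniformly and evaluate at any fixed $M\in\mathcal T$. Since $d_i(M)=\pm1$ is determined before $\sigma_i$ is chosen, the numbers $\sigma_id_i(M)$ are independent uniform signs. The $b$ products in $p_\sigma(M)$ are therefore orthonormal random variables. It follows that $\mathbb E_\sigma\,p_\sigma^2$ is the constant function $1/b$. By the linearity of $y$,
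$$\frac1B\le\mathbb E_\sigma\,y[p_\sigma^2]=\frac1b .$$
Hence $b\le B$ and $\rho\le s$.

Finally, designate one child of largest rank at each internal node. Rank never increases along a path, and it decreases at every step to an undesignated child. A path from the root therefore has at most $s$ such steps. The number of nodes at any depth is at most
$$\sum_{j\le s}\binom nj(B-1)^j\le(1+n(B-1))^s\le(nB)^s.\qquad\blacksquare$$

The bound does not depend on the size of the dictionary. However many conflicting macros are stored, the number that the solver executes stays under control.

## 4 Moment Parsing

This section shows how to learn a pseudo-expectation that accepts most conforming examples. The inputs are integers $k,t\ge1$ and numbers $\gamma,\epsilon,\delta\in(0,1]$. Put
$$B=\lceil48k/\gamma\rceil,\quad \mu=36^{-t},\quad \kappa=2\mu/B,\quad R=N_t/\kappa,\quad L=\ln(4/\delta),$$
$$m_0=\lceil2(kN+L)/\epsilon\rceil,\qquad m_1=\lceil16(kR+L)/\epsilon\rceil,\qquad h=\lceil\log_2(4/\delta)\rceil .$$

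The learner keeps a list $\Pi$ of the parses that it has rejected, with repetitions. It seeks to maximize the concave function
$$F_\Pi(y)=\ln\det(I+X(y))+\kappa\sum_{\pi\in\Pi}\lambda_y(\pi).$$
The routine Fit$(\Pi)$ returns a rational $y\in\mathcal Y$ whose value is within $\mu/(2B^2)$ of the maximum. The use of the log-determinant in this role is due to [Christiano, 2014].

```
Draw m0 examples; W := the set of all entries in their parses
Π := the empty list;  y := Fit(Π)
For i := 1 to m1
  y_i := y
  Draw an example and compute its parse π
  If π ⊆ W and y does not accept π
    Then append π to Π;  y := Fit(Π)
Choose h indices from 1, ..., m1 independently and uniformly
Output the solver that runs Moment Search with each chosen y_i
```
Table 2: Moment Parsing.

Serial Parsing succeeds because a perfect teacher can make it fail at most $N$ times. The following lemma takes the place of that observation. It holds for every sequence of examples.

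**Lemma 4** *At all times, and for every table $M$, at most $3|\Pi|/B+R$ members of $\Pi$ are contained in $M$.*

**Proof:** For a linear functional $\Delta$ on $V_{2t}$, define the seminorm
$$\|\Delta\|=\max\{\,|\Delta[p^2]| : p\in\mathcal P(\pi),\ \pi\in\mathcal T\,\}.$$
Then $|\lambda_y(\pi)-\lambda_{y'}(\pi)|\le\|y-y'\|$ for all $\pi\in\mathcal T$.

Let $y,y'\in\mathcal Y$ and $\Delta=y'-y$. For $u\in[0,1]$, put $H=I+X(y+u\Delta)$ and $J=H^{-1/2}X(\Delta)H^{-1/2}$. The second derivative of $\ln\det H$ with respect to $u$ is $-\|J\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. By (2), every $p$ in the definition of the seminorm satisfies
$$|\Delta[p^2]|\le\|J\|_F\;p^{\mathsf T}Hp\le(5^t+1)\|J\|_F\le6^t\|J\|_F .$$
So the second derivative is at most $-\mu\|\Delta\|^2$. Since the scores are concave, $F_\Pi$ is $\mu$-strongly concave in this seminorm. If $y^*$ attains its maximum $\Psi(\Pi)$, then
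$$F_\Pi(y')\le\Psi(\Pi)-\frac\mu2\|y'-y^*\|^2\qquad\text{for all }y'\in\mathcal Y. \tag{3}$$
In particular, the output of Fit is within $1/B$ of $y^*$.

Suppose that $\pi$ is appended to $\Pi$. Its score under the output of Fit is below $1/B$, so $\lambda_{y^*}(\pi)<2/B$. For any $y'\in\mathcal Y$, with $d=\|y'-y^*\|$, inequality (3) gives
$$F_\Pi(y')+\kappa\lambda_{y'}(\pi)\le\Psi(\Pi)-\frac\mu2d^2+\kappa\Big(\frac2B+d\Big)\le\Psi(\Pi)+\frac{2\kappa}B+\frac{\kappa^2}{2\mu}=\Psi(\Pi)+\frac{3\kappa}B .$$
Initially $\Psi\le N_t$, by (1) and the inequality $\ln\det(I+X)\le\operatorname{tr}X$. Hence $\Psi(\Pi)\le N_t+3\kappa|\Pi|/B$ at all times.

Every term of $F_\Pi(y_M)$ is nonnegative, and every member of $\Pi$ contained in $M$ contributes $\kappa$. Since $F_\Pi(y_M)\le\Psi(\Pi)$, division by $\kappa$ proves the lemma. $\blacksquare$

We can now prove the main result.

**Theorem 5** *Consider any domain with a given feature ordering, any distribution of examples, and any tables $M_1,\dots,M_k$ with deviation rate $\eta$. Moment Parsing, which is told neither the tables nor $\eta$, has the following properties.*

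*(a) With probability at least $1-\delta$, its solver satisfies*
$$\Pr[\text{the example is conforming and the solver fails}]\le\gamma\eta+\epsilon .$$
*In particular, the error is at most $(1+\gamma)\eta+\epsilon$.*

*(b) It uses $O\big((36^tk^2N_t/\gamma+L)/\epsilon\big)$ examples.*

*(c) Let $Z=BNL/\epsilon$, and let $s$ be the largest integer with $\binom{s}{\le t}\le B$. Learning takes time $Z^{O(t)}$. On every problem, the solver executes at most $hn(nB)^s$ macros and takes time $(nB)^sZ^{O(t)}$.*

**Proof:** Part (b) follows from the definitions of $m_0$ and $m_1$. For (a), we exclude four events, each of probability at most $\delta/4$.

*The dictionary.* Let $U=M_1\cup\dots\cup M_k$, so that $|U|\le kN$. Call $U'\subseteq U$ *poor* if, with probability more than $\epsilon/2$, an example is conforming and its parse is not contained in $U'$. If $W\cap U=U'$, then none of the first $m_0$ examples was of this kind. Thus $W\cap U$ is poor with probability at most $2^{kN}e^{-\epsilon m_0/2}\le\delta/4$. Fix a dictionary for which it is not poor.

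*The rejected examples.* Among the next $m_1$ examples, let $D$ count the deviant ones, and let $G$ count the conforming ones whose parses are appended to $\Pi$. Then $|\Pi|\le G+D$. Summing Lemma 4 over the $k$ tables and using $3k/B\le\gamma/16$ gives $G\le\gamma(G+D)/16+kR$. Consequently
$$G\le\gamma D/8+2kR. \tag{4}$$

Let $\alpha_i$ be the probability that a fresh example is conforming, has its parse in $W$, and is not accepted by $y_i$. Given the past, the $i$th example contributes 1 to $G$ with probability $\alpha_i$. Since $1-(1-e^{-1})\alpha_i\le e^{-\alpha_i/2}$, successive conditioning gives
$$\mathbb E\exp\Big(\tfrac12\sum_i\alpha_i-G\Big)\le1 .$$
Also $\mathbb E\,e^D=(1+(e-1)\eta)^{m_1}\le e^{2\eta m_1}$. By Markov's inequality, each of the bounds
$$\sum_i\alpha_i\le2G+2L,\qquad D\le2\eta m_1+L$$
fails with probability at most $e^{-L}=\delta/4$. When both hold, (4) yields
$$\frac1{m_1}\sum_i\alpha_i\le\frac{\gamma\eta}2+\frac{4kR+3L}{m_1}\le\frac{\gamma\eta}2+\frac\epsilon4 .$$

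*The output.* At least half of the indices therefore have $\alpha_i\le\gamma\eta+\epsilon/2$. The $h$ chosen indices include one of them, except with probability $2^{-h}\le\delta/4$. The solver can fail on a conforming example only if its parse is not in $W$, or is in $W$ but is not accepted by this $y_i$. These events have total probability at most $\gamma\eta+\epsilon$, which proves (a).

*Running time.* We have $|W|\le nm_0=Z^{O(1)}$. So the dimension of $\mathcal Y$, the number of probes of any table, and $m_1$ are all $Z^{O(t)}$. Computing a score is a convex quadratic program in the weights of the probes. Such programs can be solved exactly in polynomial time [Kozlov *et al.*, 1979].

For Fit, we use the following result [Grötschel *et al.*, 1988, Section 4.3]. A linear function can be weakly optimized in polynomial time over a convex body given by a weak membership test, a containing ball, and a contained ball. We maximize $u$ over
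$$\{(y,u):y\in\mathcal Y,\ -1\le u\le F_\Pi(y)\}.$$
Weak membership requires a test of semidefiniteness and an approximate evaluation of $F_\Pi$. A containing ball is supplied by $|y[z_A]|\le1$ and $F_\Pi\le N_t+\kappa m_1$.

For the contained ball, let $y^0$ be the true expectation over a uniformly random member of $\mathcal T$. Each coordinate $y^0[z_A]$ is a product of at most $2t$ reciprocals of integers no larger than $|W|+1$. The matrix $X(y^0)$ is positive definite because the $z_A$ are linearly independent. Being a rational matrix of size $Z^{O(t)}$ in bits, it has least eigenvalue at least $2^{-Z^{O(t)}}$. Since $F_\Pi\ge0$, the body contains a ball of radius $2^{-Z^{O(t)}}$ about $(y^0,-1/2)$. Moving a sufficiently accurate weak optimum slightly toward this center makes it exactly feasible and keeps the required accuracy.

Thus Fit takes time $Z^{O(t)}$. The bounds on the solver follow from Theorem 3. $\blacksquare$

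The parameter $t$ determines how the work is divided between learning and search.

**Corollary 6** *With confidence $1-\delta$, the following are attainable.*

1. *For fixed $k$ and $\gamma$, error $(1+\gamma)\eta+\epsilon$ from $O((N+L)/\epsilon)$ examples, with learning and solving times polynomial in $N$, $1/\epsilon$ and $L$.*
2. *For fixed $k$ and $t$, error $\eta+\epsilon$ from $O(N^t/\epsilon^2+L/\epsilon)$ examples, with polynomial learning time and solving time $(NL/\epsilon)^{O(\epsilon^{-1/t})}$.*
3. *For every $k$, error $\eta+\epsilon$ with learning and solving times $(2kNL/\epsilon)^{O(\log(2k/\epsilon))}$.*

**Proof:** For the first claim take $t=1$, so that $s=B-1$ is constant. For the other two, use $\epsilon/2$ for both $\gamma$ and $\epsilon$. We always have $s\le tB^{1/t}$, because $s\ge t$ implies $(s/t)^t\le\binom st\le B$. This gives the second claim. For the third take $t=\lceil\log_2B\rceil$. Then $\binom{t+1}{\le t}=2^{t+1}-1>B$, so $s\le t$. $\blacksquare$

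With $k=1$ and $\eta=0$, the first claim recovers the learnability asserted by Theorem 5 of [Tadepalli, 1991a], with the sample bound of [Tadepalli and Natarajan, 1996] up to a constant factor.

Part (a) of the theorem also covers contaminated training data. Suppose that a fraction $\omega$ of the examples come from a perfect teacher and the rest from an arbitrary source. Then the error on the perfect teacher's own distribution is at most $(\gamma+\epsilon)/\omega$. This can be made arbitrarily small even when that teacher is in a small minority.

## 5 Lower Bounds

This section gives evidence that the superpolynomial costs in Corollary 6 are necessary, already for $k=1$. Throughout, operators are black boxes that can only be executed. The *cost* $T$ of a learner is a worst-case bound on the sum of four quantities: its examples, its operator calls, and the operator calls and output length of its solver on one problem.

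A *lock domain* has integer parameters $r,q$ and a permutation $\phi$ of $\{0,1\}^r$. Its features, in order, are dials $a_1,\dots,a_r\in\{0,\dots,q\}$, a ready bit, an $r$-bit register $b$, an $r$-bit label $\ell$, and a lock bit. We append $q$ features that are always zero, so that no feature has more than $n$ values. Thus $N=O(rq)$. The goal is the zero state, and the operators are as follows.

- For $j\in\{0,1\}$, the operator $o_{i,j}$ sets $a_i$ to 0 and $b_i$ to $j$.
- The operator *try* clears the lock bit if $\phi(b)=\ell$. In every case it then clears the ready bit, the register and the label.

The domain is serially decomposable. Every state can be solved by applying *try*, entering $\phi^{-1}(0)$, and applying *try* again.

This domain shows why voting fails. With probability $\eta$, let every dial be 1 and the label be $\phi(1^r)$. Otherwise let one random dial be 1, the other dials 0, and the label $\phi(0^r)$. In both cases the register is zero, the two other bits are 1, and the teacher gives the shortest solution that clears the dials in order. The examples of the second kind all conform to one table. Yet if $\eta>1/r$, the most frequent macro in each cell $(i,1)$ is $o_{i,1}$, and the table of most frequent macros has error $1-\eta$.

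For the lower bounds we use examples indexed by $a\in\{1,\dots,q\}^r$ and $c\in\{0,1\}^r$. The problem has dials $a$, register zero, label $\phi(c)$, and both other bits equal to 1. The solution is $o_{1,c_1}\cdots o_{r,c_r}\,\textit{try}$.

Given functions $\zeta_i:\{1,\dots,q\}\to\{0,1\}$, write $\zeta(a)=(\zeta_1(a_1),\dots,\zeta_r(a_r))$. All examples with $c=\zeta(a)$ conform to one table, which has $o_{i,\zeta_i(j)}$ in the dial cell $(i,j)$.

**Lemma 7** *Let $\phi$ be uniformly random, and let $c$ be uniform and independent of $a$ in every example. The solver produced by a learner of cost $T$ solves a fresh problem with probability at most $2T/2^r$.*

**Proof:** The fresh label $\ell$ is uniform and independent of $\phi$ and of the dials. Given the fresh problem, we can simulate training, solving, and execution of the answer with at most $T$ evaluations of $\phi$. The lock bit is cleared only if some evaluation returns $\ell$ or 0. Evaluations at distinct points return a uniformly random sequence of distinct strings, so a union bound applies. $\blacksquare$

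We also need the following codes [Alon *et al.*, 1986]. If $r+1\ge2t+2$ is a power of two, there is a linear code $C\subseteq\{0,1\}^r$ with $|C|\le2(r+1)^t$ such that every nonzero word of the dual code $C^\perp$ has weight at least $2t+2$. Let $\nu$ be uniform in $C$ with probability $1/2$, and uniform in $\{0,1\}^r$ otherwise. Then
$$\Pr[\nu=0]\ge1/K,\qquad\text{where }K=4(r+1)^t. \tag{5}$$

Call a learner with $m$ examples *statistical* if it sees each example only through one adaptively chosen function with at most $m$ values. This is the 1-MSTAT model of [Feldman *et al.*, 2018], and it can simulate statistical queries by sampling. Operator calls made by these functions count toward the cost.

**Theorem 8** *Let $r+1\ge2t+2$ be a power of two, let $q\ge\max(r+1,20)$, and let $\epsilon=1/(8(r+1)^t)$. Suppose that a statistical learner uses $m\le q^{t+1}/3$ examples and attains error $\eta+\epsilon$ with probability at least $2/3$, for every $\phi$, distribution and table. Then $T\ge\epsilon2^r/12$.*

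**Proof:** Choose $\phi$ and $\zeta$ uniformly and independently. Under $P_0$, let $a$ and $c$ be independent and uniform. Under $P_\zeta$, let $a$ be uniform and $c=\zeta(a)\oplus\nu$. By (5), $P_\zeta$ has $\eta\le1-2\epsilon$. So, with probability at least $2/3$, training on $P_\zeta$ gives a solver whose success rate under $P_\zeta$ is at least $\epsilon$.

Identify binary words $S$ with their supports, and let $\chi_S(c)=(-1)^{\sum_{i\in S}c_i}$. Then
$$\frac{P_\zeta(a,c)}{P_0(a,c)}=1+\frac12\sum_{S\in C^\perp\setminus\{0\}}\chi_S(c)\,\chi_S(\zeta(a)).$$
The average of $\chi_S(\zeta(a))\chi_{S'}(\zeta(a'))$ over $\zeta$ is 1 if $S=S'$ and $a,a'$ agree on $S$. Otherwise it is 0.

Take any function $\psi(a,c)\in[0,1]$ that does not depend on $\zeta$, and put $\hat\psi_a(S)=\mathbb E_c[\psi(a,c)\chi_S(c)]$. With $a,a'$ independent and uniform,
$$\begin{aligned}\mathbb E_\zeta\big(\mathbb E_{P_\zeta}\psi-\mathbb E_{P_0}\psi\big)^2&=\frac14\sum_{S\in C^\perp\setminus\{0\}}\mathbb E_{a,a'}\big[\hat\psi_a(S)\hat\psi_{a'}(S)\,\mathbf 1(a_S=a'_S)\big]\\&\le\frac14\sum_{S\in C^\perp\setminus\{0\}}q^{-|S|}\,\mathbb E_a\hat\psi_a(S)^2\ \le\ \frac{\mathbb E_{P_0}\psi}{4q^{2t+2}} .\end{aligned}\tag{6}$$
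The first inequality uses $xx'\le(x^2+x'^2)/2$. The second uses Parseval's identity and $\psi^2\le\psi$.

Fix $\phi$ and the learner's coins. Suppose that the answers to one query have probabilities $p_j$ under $P_0$ and $p'_j$ under $P_\zeta$. Since $p'_j\ge p_j/2$,
$$\mathrm{KL}(p\,\|\,p')\le\sum_j\frac{(p_j-p'_j)^2}{p'_j}\le2\sum_j\frac{(p_j-p'_j)^2}{p_j}.$$
By (6), the average of this over $\zeta$ is at most $m/(2q^{2t+2})$.

In the chain rule for relative entropy, the earlier answers are distributed according to $P_0$, independently of $\zeta$. The average relative entropy between the two full transcripts is therefore at most $m^2/(2q^{2t+2})\le1/18$. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/6$.

Now train on $P_0$. With probability at least $2/3-1/6=1/2$, the solver still has success rate at least $\epsilon$ under $P_\zeta$. This solver is independent of $\zeta$, so (6) applies to its probability of success. By Chebyshev's inequality, its success rates under $P_\zeta$ and $P_0$ differ by more than $\epsilon/2$ with probability at most
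$$\frac1{\epsilon^2q^{2t+2}}\le\frac{64}{q^2}\le\frac16 .$$
Its expected success rate under $P_0$ is thus at least $\frac13\cdot\frac\epsilon2$. Lemma 7 gives $2T/2^r\ge\epsilon/6$. $\blacksquare$

For fixed $t$ we have $r=\Theta(\epsilon^{-1/t})$. A statistical learner must then either draw $\Omega((N/r)^{t+1})$ examples or incur cost $2^{\Omega(\epsilon^{-1/t})}$. The same power of $\epsilon$ appears in the second claim of Corollary 6.

Alternatively, let $r+1$ be the least power of two above $(\log_2q)^2$, and take any $t$ for which $\epsilon\ge1/q$. Whatever its number of examples, a statistical learner has cost at least
$$\min\big(q^{t+1}/3,\ 2^r/(12q)\big)=N^{\Omega(\log(1/\epsilon)/\log\log N)} .$$
This exponent is within a factor $O(\log\log N)$ of the one in the third claim.

Theorem 8 concerns a restricted class of learners, and Moment Parsing as written reads whole examples. For unrestricted learners we use a case of Conjecture 1.5 of [Feldman *et al.*, 2018].

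Fix a nonuniform distribution $Q$ on $\{0,1\}^r$. Let $d$ be the least size of a nonempty set on which its Fourier coefficient is nonzero. A *clause* consists of a uniform tuple $a$ of $r$ distinct elements of $\{1,\dots,q\}$ and a string $c\in\{0,1\}^r$. In the null case, $c$ is uniform. In the planted case, there is a fixed $\zeta\in\{0,1\}^q$ such that $c\oplus(\zeta_{a_1},\dots,\zeta_{a_r})$ is drawn from the equal mixture of $Q$ and the uniform distribution. The conjecture says that a polynomial-time algorithm needs $\tilde\Omega(q^{d/2})$ clauses to distinguish the cases with probability $2/3$.

**Theorem 9** *Under this conjecture, no learner with black-box operators attains error $\eta+\epsilon$ with confidence $9/10$ while its learning and solving times are polynomial in $N$, $1/\epsilon$, the number of operators and the solution length.*

**Proof:** Suppose that one does. Choose an integer $t\ge2$ so that its cost is at most $q^t$ whenever these four parameters are at most $q^2$. Choose a constant $r$, with $r+1\ge2t+2$ a power of two, so large that $2^r\ge K^{t+4}$. Let $Q$ be uniform on $C$, so that $d\ge2t+2$.

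For large $q$, put $j=\lfloor\log_Kq\rfloor$. Concatenate $j$ clauses to form one example in a lock domain with $rj$ dials. Simulate a random $\phi$ by sampling its values as they are needed. Train with $\epsilon=1/(2q)$, run the solver separately on $q^2$ fresh problems, and answer "planted" if it solves any of them.

In the planted case, (5) shows that an example conforms to the table of $\zeta$ with probability at least $K^{-j}\ge1/q$. With probability at least $9/10$, the solver has success rate at least $1/(2q)$. The answer is then "planted" with probability $1-o(1)$.

In the null case, Lemma 7 and $2^{rj}\ge(q/K)^{t+4}$ bound the probability of that answer by $2q^{t+2}/2^{rj}=o(1)$.

The test runs in polynomial time and uses $O(q^t\log q)$ clauses. Since $d/2\ge t+1$, this contradicts the conjecture. $\blacksquare$

## 6 Discussion and Related Work

The closest results are those of [Tadepalli, 1991a] and [Tadepalli and Natarajan, 1996]. We use the parsing procedure of the former, and our analysis of the dictionary uses the latter's idea of counting subsets of the target table. Batch Parsing addresses an unknown feature ordering [Tadepalli, 1991b], while [Tadepalli, 1992] replaces the teacher by the learner's own search. Our learner only observes, and is measured against the best available table in the manner of agnostic learning [Kearns *et al.*, 1994].

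The amplification of a teacher's deviations is also studied in imitation learning. [Rohatgi *et al.*, 2025] show that next-token objectives amplify misspecification by a factor linear in the horizon, although this can be avoided if computation is unrestricted. They ask the learner to reproduce a distribution. A problem solver has the advantage that it can test several candidates against the goal. The statistical benefit of giving several responses is analyzed in [Chakraborty and Ma, 2026].

[Meister and Valiant, 2018] recover most of a hidden assignment from reports on random subsets of its variables, when most reports are unreliable. Their threshold is logarithmic in the inverse of the reliable fraction, as is the exponent in the third claim of Corollary 6. In our setting the subsets are arbitrary, they depend on earlier answers, and every macro of a solution may have to be right.

Several of our tools are borrowed. Pseudo-expectations of high entropy are used for list-decodable learning in [Karmalkar *et al.*, 2019] and [Raghavendra and Yau, 2020]. Predicting directly from a semidefinite relaxation follows [Hazan *et al.*, 2012] and [Christiano, 2014]. Lemma 4 is a standard follow-the-regularized-leader argument with Christiano's regularizer, and the passage to random examples follows the approach of [Littlestone, 1989].

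Tree rank and the associated counting argument come from [Ehrenfeucht and Haussler, 1989]. The random descent in Theorem 3 is related to the usual margin bound on the depth of a mistake tree, and the resulting search resembles limited discrepancy search [Harvey and Ginsberg, 1995]. Section 5 adapts the planted distributions of [Feldman *et al.*, 2018]. A tradeoff between examples and training time appears in [Daniely *et al.*, 2013].

The new ingredient is the score of Definition 2. It is concave, so that it can be learned, and by Theorem 3 it confines an adaptive search to few paths. Together these properties turn information about $2t$ cells at a time into complete solutions involving all $n$ features.

## 7 Conclusions

Learning macro-operators by observation does not require a teacher who always follows a table. In polynomial time, and with the same order of examples as before, the teacher's deviations can be prevented from growing by more than any fixed factor $1+\gamma$. In quasi-polynomial time they add only their own probability to the error.

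Some limitations remain. The feature ordering must still be given, and the guarantee is empty for a teacher whose solutions almost never conform to any small set of tables. The exponents are large, so Serial Parsing remains preferable when the teacher is perfect. Our lower bounds are either restricted to statistical learners or conditional. It is open whether the factor $\log\log N$ between the exponents can be removed, and whether the degree of the polynomial can be made independent of $\gamma$.
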